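\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Euclidean minimal Ger\v{s}gorin set and the eigenvalues of a typical equimodular tensor}
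\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues of a complex tensor with prescribed diagonal, prescribed moduli and independent uniform off-diagonal phases. The order $m\ge3$ is fixed and the dimension $n$ tends to infinity. We assume that the diagonal is bounded, and that sums of squared off-diagonal moduli are bounded when one index is fixed and tend to zero when two are fixed. The zero pattern is arbitrary. Then all but a vanishing expected proportion of the eigenvalues lie near a Euclidean minimal Ger\v{s}gorin set, in which each weighted row sum is replaced by $\Gamma(\frac m{m-1})^{(m-1)/2}$ times the weighted Euclidean row norm. This constant is best possible. If, in addition, the off-diagonal moduli are at least a constant times $n^{-(m-1)/2}$, we find the asymptotic distribution of the eigenvalues. Its logarithmic potential is a minimum over diagonal scalings, and its support is exactly the new set.
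\end{abstract}

\section{Introduction}

Fix $m\ge3$, and put $d=m-1$ and $N=\{1,\ldots,n\}$, $n\ge2$. The entries of a complex tensor $\A\in\C^{[m,n]}$ of order $m$ and dimension $n$ are written $a_{iI}$, where $i\in N$ and $I=(i_2,\ldots,i_m)\in N^d$. We abbreviate $a_i=a_{i\cdots i}$ and $x_I=x_{i_2}\cdots x_{i_m}$. An eigenvalue of $\A$ is a number $z$ for which the forms
\begin{equation}\label{forms}
zx_i^d-\sum_Ia_{iI}x_I,\qquad i\in N,
\end{equation}
have a common zero $x\neq0$. Their resultant $\det(z\I-\A)$ is a monic polynomial in $z$ of degree $D=nd^{n-1}$ \cite{Qi,HHLQ}. So there are $D$ eigenvalues, counted with multiplicity. We denote by $\mu[\A]$ the measure that gives mass $1/D$ to each of them.

Qi \cite{Qi} carried Ger\v{s}gorin's theorem over to tensors. The discs are the same for all members of the equimodular set $\Omega(\A)$, which consists of the tensors having the diagonal of $\A$ and the same moduli as $\A$ elsewhere. Li and Li optimized the discs over diagonal scalings, as Varga \cite{Va} had done for matrices; see also \cite{LV}. Below, a prime on a sum means that $I=(i,\ldots,i)$ is left out.

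\begin{theorem}[\cite{LL}]\label{thm:LL}
Let $\sigma(\Omega(\A))$ be the union of the spectra of the members of $\Omega(\A)$, and let
\[
\Gamma^R(\A)=\bigcap_{x>0}\bigcup_{i\in N}\Big\{z\in\C:|z-a_i|\le x_i^{-d}{\sum_I}'|a_{iI}|x_I\Big\}.
\]
Then $\partial\Gamma^R(\A)\subseteq\sigma(\Omega(\A))\subseteq\Gamma^R(\A)$.
\end{theorem}

The boundary is reached in \cite{LL} by aligning all the phases in each row. This exhibits one eigenvalue, out of exponentially many, of a very special tensor. We ask where most eigenvalues of most members of $\Omega(\A)$ lie. The set $\Omega(\A)$ is a torus, and $\Q$ will always denote a uniformly distributed point of it. Thus the off-diagonal phases of $\Q$ are independent and uniform, and $\Q$ need not be symmetric.

For matrices this question leads to the circular law \cite{TV} and its extensions to variance profiles \cite{AEK,CHNR}. The closest earlier result is that of Alt and Kr\"uger \cite{AK}, who determine the limiting distribution and its support for dense matrices with a variance profile and a deterministic diagonal. These proofs rest on Girko's reduction of a determinant to singular values, which is not available for the resultant. For tensors, Breiding and B\"urgisser \cite{BB} treat a different, unitarily invariant notion of eigenvalue in a Gaussian ensemble, Gurau \cite{Gu} obtains a Wigner-type law for a generalized resolvent, and Cooper \cite{Co} bounds the spectral radius of symmetric sign tensors. These works do not give the distribution of the roots of $\det(z\I-\Q)$.

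We show that the answer is again a minimal Ger\v{s}gorin set. Our hypothesis is the following.

\begin{definition}
A sequence of nonnegative arrays $b=(b_{i_1\cdots i_m})$, of dimension $n\to\infty$, is \emph{spread} if there are $K$ and $\eta=\eta_n\to0$ with the following property. Every sum of the entries with one index fixed, in any position, is at most $K$, and every sum with two indices fixed is at most $\eta$. A sequence of tensors $\A$ is \emph{spread} if $\max_i|a_i|$ is bounded and the arrays $(|a_{iI}|^2)$, with the diagonal set to zero, are spread.
\end{definition}

No rate is imposed on $\eta$, so very sparse tensors are allowed. In Section 2 we define a set $\Gamma^E(\A)\subseteq\Gamma^R(\A)$ by using Euclidean row norms, multiplied by a constant $c_m<1$, as radii. When all off-diagonal entries are nonzero, we also construct a probability measure $\mu^E_\A$ whose support is exactly $\Gamma^E(\A)$. Our main results concern spread sequences.
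\begin{itemize}
\item The expected proportion of the eigenvalues of $\Q$ at distance more than $\eps$ from $\Gamma^E(\A)$ tends to zero (Theorem \ref{thm:incl}). The constant $c_m$ cannot be lowered (Example \ref{ex:flat}).
\item If also $|a_{iI}|^2\ge\alpha n^{-d}$ off the diagonal, for a fixed $\alpha>0$, then $\mu[\Q]-\mu^E_\A\to0$ weakly in probability (Theorem \ref{thm:law}).
\end{itemize}
Both are proved in Section 5, from an evaluation of the mean of $\log|\det(z\I-\Q)|$ in Sections 3 and 4. We insert the rows one at a time and study a random common zero of the other rows.

\section{Euclidean minimal Ger\v{s}gorin set}

This section introduces the set and the measure. Put
\[
H(s)=\int_0^\infty e^{-sy-y^d}\,dy\quad(s\ge0),\qquad c_m=H(0)^{d/2}.
\]
Here $H(0)$ is the value of Euler's gamma function at $1+1/d$, so $c_m<1$ and $c_3=\sqrt\pi/2$. Let $X_1,X_2$ be independent exponential variables of mean one. Then $\E\log X_1=-\gamma$, where $\gamma$ is Euler's constant. The function $H$ decreases to $0$, while $sH(s)=1-\E\exp(-sX_1^{1/d})$ increases from $0$ to $1$, and both have nonzero derivatives. Hence
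\begin{equation}\label{law}
\varrho_m\{\zeta\in\C:|\zeta|>H(s)^{d/2}\}=sH(s),\qquad s\ge0,
\end{equation}
defines a rotation invariant probability measure whose support is the disc $|\zeta|\le c_m$.

\begin{definition}
For $\A\in\C^{[m,n]}$ and $x>0$, let $R_i^x=x_i^{-d}\big(\sum'_I|a_{iI}|^2x_I^2\big)^{1/2}$. The \emph{Euclidean minimal Ger\v{s}gorin set} of $\A$ is
\[
\Gamma^E(\A)=\bigcap_{x>0}\bigcup_{i\in N}\{z\in\C:|z-a_i|\le c_mR_i^x\},
\]
and the \emph{minimal Ger\v{s}gorin potential} of $\A$ is
\[
W_\A(z)=\inf_{x>0}\frac1n\sum_{i\in N}\int\log|z-a_i-R_i^x\zeta|\,d\varrho_m(\zeta).
\]
\end{definition}

Thus $W_\A$ is obtained by placing a copy of $\varrho_m$ on each disc and minimizing the resulting potential over all scalings. The set $\Gamma^E(\A)$ is compact, contains every $a_i$, and is contained in $\Gamma^R(\A)$.

We need a second formula for the potential of $\varrho_m$. For $t\ge0$ and $r>0$ let
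\begin{gather*}
\Lambda(t,r)=\E\log\max(t,rX_1/X_2^d),\qquad \kappa(t,r)=\PP(rX_1>tX_2^d),\\
U(t,r)=\max_{k\ge0}\{\Lambda(t,rk^d)-dk\},
\end{gather*}
where $\Lambda(t,0)=\log t$.

\begin{lemma}\label{lem:U}
\emph{(i)} As a function of $\log r$, $\Lambda$ is convex and has the $1$-Lipschitz derivative $\kappa\in[0,1]$. The function $k\mapsto\Lambda(t,rk^d)$ is concave.

\emph{(ii)} The maximum defining $U$ is attained in $[0,1]$, and $U(t,r)\ge\log r-d$. For $t>0$,
\[
U(t,r)=\log t+\Psi(\log(c_m^2r/t)).
\]
Here $\Psi$ is convex and $C^1$, vanishes on $(-\infty,0]$, and is analytic on $(0,\infty)$ with $0<\Psi'<1$ and $\Psi''>0$.

\emph{(iii)} $U(|z|^2,R^2)=\int\log|z-R\zeta|^2\,d\varrho_m(\zeta)$ for $R>0$.
\end{lemma}

\begin{proof}
The first assertion holds because $\log X_1$ has density at most $1$. If $t=0$, then $\Lambda(0,rk^d)=\log r+d\log k+(d-1)\gamma$ and the maximizer is $k=1$. As $U$ increases with $t$, this gives the lower bound in (ii).

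Let $t>0$ and $\lambda=(r/t)^{1/d}$. Since $\kappa(t,rk^d)=k\lambda H(k\lambda)$, the derivative of $\Lambda(t,rk^d)-dk$ in $k$ is $d(\lambda H(k\lambda)-1)$, which decreases. So the maximizer is $k=0$ if $c_m^2r\le t$. Otherwise it is $k=sH(s)$, where $H(s)=1/\lambda$. In both cases $r\partial_rU=k$ and $t\partial_tU=1-k$, and (i) and (ii) follow. The two sides of (iii) are radial and agree for large $|z|$. By \eqref{law} and Jensen's formula, they have the same derivative $1-k$ with respect to $\log|z|^2$.
\end{proof}

\begin{theorem}\label{thm:supp}
If all off-diagonal entries of $\A$ are nonzero, then $W_\A$ is continuous and subharmonic, and $\mu^E_\A=\frac1{2\pi}\Delta W_\A$ is a probability measure with support $\Gamma^E(\A)$.
\end{theorem}

\begin{proof}
Put $u_j=\log x_j^2$, $g_i(u)=\log(c_mR_i^x)^2$ and $\ell_i=\log|z-a_i|^2$. Adding a constant to $u$ does not change $g_i$. The second derivative of $g_i$ in a direction $w$ is the variance of $w_{i_2}+\cdots+w_{i_m}$ under a distribution charging every $I\ne(i,\ldots,i)$. It is therefore positive unless $w$ is constant.

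If $0=u_1\ge u_2\ge\cdots\ge u_n$, then $g_1\ge u_2-C$ and $g_i\ge-du_i-C$ for $i\ge2$, with $C$ depending on $\A$. Thus $\sum g_i\ge\sum|u_i|-nC$ whenever $\max u_i=0$. By Lemma \ref{lem:U}, the infimum defining $W_\A$ can be taken over a compact set, locally uniformly in $z$. So $W_\A$ is continuous. Away from the points $a_i$,
\begin{equation}\label{Wmin}
2nW_\A(z)=\min_u\sum_i\big(\ell_i+\Psi(g_i(u)-\ell_i)\big).
\end{equation}
The sum is jointly convex in $(\ell,u)$, so its minimum is a convex function of the harmonic functions $\ell_i$. Hence $W_\A$ is subharmonic away from the $a_i$, and by continuity everywhere. Outside $\Gamma^E(\A)$, some $u$ makes every $g_i(u)-\ell_i$ negative, and $2nW_\A=\sum\ell_i$. Therefore $\mu^E_\A$ has mass one and is supported in $\Gamma^E(\A)$.

Let $O$ be the open set of points $z\ne a_1,\ldots,a_n$ with $2nW_\A(z)>\sum\ell_i$. For $z\in O$ and a minimizer $u$, the numbers $k_i=\Psi'(g_i(u)-\ell_i)$ are not all zero. Since $\sum k_i\nabla g_i=0$ and $\partial g_i/\partial u_j>0$ for $i\ne j$, they are all positive. So the sum in \eqref{Wmin} is analytic near $(\ell,u)$, and its Hessian is positive definite modulo constant shifts of $u$. Its minimum over $u$ then has a positive definite Hessian $(M_{ij})$ in $\ell$, and
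\[
2n\Delta W_\A=\sum_{i,j}M_{ij}\nabla\ell_i\cdot\nabla\ell_j>0\quad\text{on }O.
\]

It remains to show that $\Gamma^E(\A)\subseteq\overline O$. Each $a_i$ is in $\overline O$, because $W_\A(a_i)$ is finite. For other points, consider the finite convex function $V(\ell)=\inf_u\max_i(g_i(u)-\ell_i)$, an analogue of the function $v(z)$ of \cite{LL}. We have $z\in\Gamma^E(\A)$ exactly when $V\ge0$, and $V>0$ implies $z\in O$. Every subgradient of $V$ has the form $-p$ with $p$ a probability vector. The harmonic function $\sum p_i\ell_i(z)$ is not constant, so it has no local minimum. Thus every point with $V\ge0$ is a limit of points with $V>0$.
\end{proof}

\section{Mean logarithm of the resultant}

In this section we reduce random phases to Gaussian entries. For $t\in[0,\infty)^n$ and a nonnegative array $b=(b_{iI})$, put
\begin{equation}\label{rows}
f_i(x)=\sqrt{t_i}\,x_i^d+\sum_I\sqrt{b_{iI}}\,\xi_{iI}x_I,\qquad s_i(y)=\sum_Ib_{iI}y_I,
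\end{equation}
and $\cL(f)=d^{1-n}\log|\Res(f_1,\ldots,f_n)|^2$. We write $F(t,b)$ for $\frac1n\E\cL(f)$ when the $\xi_{iI}$ are independent uniform phases, and $F^G(t,b)$ when they are independent standard complex Gaussians. Let
\[
\cW(t,b)=\inf_{y>0}\frac1n\sum_iU\big(t_i,s_i(y)/y_i^d\big).
\]
The standard properties of resultants used below can be found in \cite[Chapter 13]{GKZ}.

\begin{lemma}\label{lem:mono}
$F(t,b)$ is nondecreasing in each $b_{iI}$, is at least $\frac1n\sum\log t_i$, and is unchanged by the scaling $b_{iI}\mapsto b_{iI}y_I/y_i^d$ for $y>0$. If $b$ has zero diagonal, then $F$ is also nondecreasing in each $t_i$. If moreover $t_i=|z-a_i|^2$ and $b_{iI}=|a_{iI}|^2$ off the diagonal, then
\begin{equation}\label{FQ}
F(t,b)=\frac2D\,\E\log|\det(z\I-\Q)|.
\end{equation}
\end{lemma}

\begin{proof}
The mean of a plurisubharmonic function over a torus is nondecreasing in each radius, and $F(t,0)=\frac1n\sum\log t_i$. The resultant is invariant under diagonal similarity. Multiplying a row by a phase does not change $|\Res|$, so $\sqrt{t_i}$ may be given any phase, or an independent uniform one.
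\end{proof}

By Jensen's formula, a standard complex Gaussian $g$ satisfies
\[
\Phi(T,s):=\E\log|\sqrt T+\sqrt s\,g|^2=\E\log\max(T,sX_1).
\]
Both partial derivatives of $\Phi$ lie in $[0,1/s]$, and $T\partial_T\Phi\le1$.

\begin{lemma}\label{lem:log}
Let $X=\sum c_k\xi_k$, where $\sum|c_k|^2=1$ and the $\xi_k$ are independent uniform phases, or let $X=g$. Then $\E\log^2\frac{|w+X|}{1+|w|}\le C$ for all $w\in\C$, with an absolute constant $C$. For phases, $\E\log|w+X|^2-\Phi(|w|^2,1)$ is bounded and tends to zero as $\max|c_k|\to0$, uniformly in $w$.
\end{lemma}

\begin{proof}
The Bessel function $J_0(s)$ equals $1-s^2/4+O(s^4)$ near $0$, has modulus less than $1$ for $s\ne0$, and is $O(|s|^{-1/2})$. So $|J_0(s)|\le(1+s^2)^{-a}$ for some $a\in(0,\frac14]$. The characteristic function $\prod J_0(|c_k|s)$ of $\operatorname{Re}X$ obeys the same bound. Esseen's concentration inequality gives $\PP(|w+X|\le\eps)\le C\eps^{2a}$, which also holds for $g$. Use this when $|w|\le\eps^{-1/2}$ and Chebyshev's inequality otherwise, to get $\PP(|w+X|\le\eps(1+|w|))\le C\eps^a$. Together with $\E|X|^2=1$, this proves the first claim. If $\max|c_k|\to0$, then $X$ tends to $g$ in distribution. So, along any sequence of $w$, the variables $(w+X)/(1+|w|)$ and $(w+g)/(1+|w|)$ have the same subsequential limit laws. The logarithms of their moduli are uniformly integrable by the first claim.
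\end{proof}

From now on, points of projective space are represented by vectors with $|x|^2=\sum|x_j|^2=n$, and $y_j=|x_j|^2$. We write $\bar y=\frac1n\sum y_j$, so that $\bar y=1$. Call a random form $f$ of degree $d$ \emph{nondegenerate} if $\sup_x\E\log^2|f(x)|<\infty$, and call $\phi(x)=\E\log|f(x)|^2$ its \emph{potential}. A \emph{reference row} is the $d$th power of a linear form with independent complex Gaussian coefficients of variance $1/n$. Its potential is the constant $-d\gamma$.

A nondegenerate form vanishes at a given point with probability zero. By induction, independent nondegenerate forms therefore intersect properly almost surely, and $n-1$ of them have $d^{n-1}$ common zeros with multiplicity. By Poisson's product formula, the resultant, as a function of the remaining form, is a nonzero constant times the product of the values of that form at these zeros. Thus, if $f$ and $f'$ differ only in row $i$,
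\begin{equation}\label{poisson}
\cL(f)-\cL(f')=d^{1-n}\sum_{x}\log\Big|\frac{f_i(x)}{f_i'(x)}\Big|^2,\qquad
\E\cL(f)-\E\cL(f')=\int(\phi_i-\phi_i')\,d\nu.
\end{equation}
Here the sum is over the common zeros of the other rows, and $\nu$ is the law of a uniformly chosen one. This is the recursion familiar from the theory of heights \cite{BGS}.

For $n$ reference rows, $\cL$ is $d$ times the logarithm of the squared modulus of a Gaussian determinant. Orthogonalizing its rows gives
\begin{equation}\label{ref}
\tfrac1n\E\cL=-d+o(1).
\end{equation}
By \eqref{poisson}, $\cL$ is then square integrable for every system of independent nondegenerate rows.

Reference rows keep the common zeros from concentrating on a few coordinates, whatever the other rows are.

\begin{lemma}\label{lem:deloc}
If $q\ge0$ of the $n-1$ rows defining $\nu$ are reference rows, then
\[
\int y_j^p\,d\nu\le p!\Big(\frac{2n}{q+1}\Big)^p\qquad(j\in N,\ p=1,2,\ldots).
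\]
\end{lemma}

\begin{proof}
Since $y_j\le n$, we may assume $q\ge1$. Condition on the other rows, which cut out a cycle $Z$ of dimension $q$. By Crofton's formula, $\nu$ becomes the normalized Fubini--Study volume on $Z$.

Let $h$ be a form of degree $p$, and put $w=|h|^2/|x|^{2p}$ and $\omega=\mathrm{i}\partial\bar\partial\log|x|^2$. In unitary affine coordinates $\zeta$ centred at a unit vector, $w=|h(1,\zeta)|^2(1+|\zeta|^2)^{-p}$. At the centre,
\[
\mathrm{i}\partial\bar\partial w=\mathrm{i}\,\partial h\wedge\overline{\partial h}-pw\,\omega.
\]
The trace of this form on a tangent space of $Z$ is at most $|\nabla h|^2-pqw$. The trace integrates to zero over $Z$, because integration over an analytic cycle is a closed current \cite{Ch}. Taking $h=x_j^p$ gives $\int y_j^p\,d\nu\le\frac{pn}q\int y_j^{p-1}\,d\nu$, and the lemma follows.
\end{proof}

Consider a row \eqref{rows}, with phases or Gaussians, such that $t_i\le K$, $\sum_Ib_{iI}\le K$ and all $b_{iI}\ge\alpha n^{-d}$. Then $s_i(y)\ge\alpha$. By Lemma \ref{lem:log} and Jensen's inequality, the row is nondegenerate and $-C\le\phi_i\le\log(t_iy_i^d+s_i(y))$. Lemma \ref{lem:deloc} now gives
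\begin{equation}\label{crude}
\Big|\int(\phi_i+d\gamma)\,d\nu\Big|\le C\log\frac{2n}{q+1},\qquad C=C(m,K,\alpha).
\end{equation}

\begin{proposition}\label{prop:comp}
Given $K,\alpha,\eps>0$, there is $\eps'>0$ such that the following holds for large $n$. Let $t,t'\in[0,K]^n$, and let $b,b'$ have entries in $[\alpha n^{-d},\eps']$ and row sums at most $K$. If $\sum|t_i-t_i'|+\sum|b_{iI}-b_{iI}'|\le\eps'n$, then $|F(t,b)-F^G(t',b')|\le\eps$.
\end{proposition}

\begin{proof}
In both systems, replace the first $\lceil\delta n\rceil$ rows by reference rows, one at a time. By \eqref{poisson} and \eqref{crude}, this changes $\frac1n\E\cL$ by at most $C\delta\log(2/\delta)$. Fix $\delta$ so that this is less than $\eps/3$.

Now exchange the remaining rows one at a time. Each measure $\nu$ that occurs has $\int y_j^{2d}\,d\nu\le C_\delta$ for all $j$. Hence $\int\sum_I(b_{iI}y_I)^2\,d\nu\le C_\delta K\eps'$. Since $s_i\ge\alpha$, Lemma \ref{lem:log} shows that $\int|\phi_i-\Phi(t_iy_i^d,s_i)|\,d\nu\to0$ as $\eps'\to0$, uniformly in $i$ and $n$. Also,
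\[
\int|\Phi(t_iy_i^d,s_i)-\Phi(t_i'y_i^d,s_i')|\,d\nu\le\frac{C_\delta}\alpha\Big(|t_i-t_i'|+\sum_I|b_{iI}-b_{iI}'|\Big).
\]
Sum over $i$ and take $\eps'$ small.
\end{proof}

\section{Evaluation for Gaussian entries}

Throughout this section, $b$ is spread with constants $K$ and $\eta$, all its entries (including the diagonal ones) are at least $\alpha n^{-d}$, and $t\in[0,K]^n$. We prove that $F^G(t,b)-\cW(t,b)\to0$. We use the normalized norms $\|w\|_p=(\frac1n\sum|w_j|^p)^{1/p}$, and operations on vectors are taken coordinatewise. Constants never depend on $n$.

Let $T(w^1,\ldots,w^d)$ be the vector obtained by contracting $b$ with $w^1,\ldots,w^d$ in all positions but one. Then $s(y)=T(y,\ldots,y)$ when the free position is the first, and
\[
S(w,y):=\frac1d\sum_iw_i\nabla s_i(y)
\]
is an average of $d$ such contractions. Euler's identity gives $\sum_jy_jS_j(w,y)=\sum_iw_is_i(y)$.

\begin{lemma}\label{lem:T}
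Fix $M,\eps>0$ and let $\mathcal B=\{w\ge0:\|w\|_{4d}\le M\}$.

\emph{(i)} $\|T(w^1,\ldots,w^d)\|_2\le K\prod_l\|w^l\|_{2d}$.

\emph{(ii)} $T(\mathcal B^d)$ has an $\eps$-net in $\|\cdot\|_2$ with $e^{o(n)}$ points.

\emph{(iii)} Let the nonnegative tuples $(w^1_j,\ldots,w^d_j)$, $j\in N$, be independent, with $\E(w^l_j)^2\le M^2$. There is $c=c(m,K,M,\eps)>0$ such that, for large $n$,
\[
\PP\big(w\in\mathcal B^d,\ \|T(w)-T(\E w)\|_2>\eps\big)\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
For (i), apply the Cauchy--Schwarz inequality to each coordinate, and then H\"older's inequality for the measure $b$ on $N^m$. Since $w-\min(w,R)\le w^2/R$, part (i) allows us to truncate in (ii) and (iii). After rescaling, we may assume that all coordinates lie in $[0,1]$.

For (ii) we use Maurey's sampling argument. Let $p=\eta^{1/(2d)}$. Independently for all $l$ and $j$, let $\hat w^l_j$ equal $1/p$ with probability $pw^l_j$, and $0$ otherwise. Then $\E T(\hat w)=T(w)$. Two terms in a coordinate of $T(\hat w)$ are independent unless they share a contracted index, so each coordinate has variance at most $dK\eta p^{-d}=o(1)$. By Markov's inequality, some outcome has at most $3dpn$ nonzero entries and $\|T(\hat w)-T(w)\|_2=o(1)$. There are $e^{o(n)}$ such outcomes in all.

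In (iii), the entries of $b$ with a repeated index have sum $O(\eta n)$, and each coordinate of $T(w)$ has variance $O(\eta)$. So $\E\|T(w)-T(\E w)\|_1=o(1)$. Changing one tuple changes this norm by at most $dK/n$. Now apply the bounded differences inequality \cite{BLM} and $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$.
\end{proof}

Let $0\le\tau<1$ and $\delta=1-\tau$. Later, $\delta$ will be the proportion of reference rows. To a parameter $\theta=(r,\beta)\in[\alpha,\infty)^n\times[\delta,\infty)^n$ we attach
\begin{equation}\label{kv}
\kappa_j=\kappa(t_j,r_j\beta_j^d),\qquad v_j=\frac{\delta+\tau\kappa_j}{\beta_j},\qquad
Y(\theta)=\frac1n\sum_j\big(\Lambda(t_j,r_j\beta_j^d)-d\log\beta_j\big).
\end{equation}
We shall see that a random common zero produces an approximate solution of
\begin{equation}\label{fix}
r=s(v),\qquad\beta=\delta+\tau S(\kappa/r,v).
\end{equation}

\begin{lemma}\label{lem:G}
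There is a $C^1$ function $G=G_n$ on $[0,1)$ with the following properties.

\emph{(i)} $G(0)=-d$, and $|G(\tau)-\cW(t,b)|\le C\delta\log(2/\delta)$ with $C=C(m,K,\alpha)$. On compact subintervals, $G'$ is bounded uniformly in $n$.

\emph{(ii)} Fix $\tau$ and $M$. If $\|r\|_2+\|\beta\|_2\le M$ and both equations \eqref{fix} hold up to $\eps$ in $\|\cdot\|_2$, then $Y(\theta)-G'(\tau)\to0$ as $\eps\to0$, uniformly in $n$ and $\theta$.
\end{lemma}

\begin{proof}
Always $v_j\le1/\delta$. So the map $\theta\mapsto(\max(\alpha,s(v)),\ \delta+\tau S(\kappa/r,v))$ preserves the box $[\alpha,K\delta^{-d}]^n\times[\delta,1+K\delta^{1-d}/\alpha]^n$, and has a fixed point $\theta^*$ by Brouwer's theorem. Multiplying the second equation of \eqref{fix} by $v_j$ and averaging gives
\begin{equation}\label{euler}
\delta(\bar v-1)=\frac\tau n\sum_i\kappa_i\big(1-s_i(v)/r_i\big).
\end{equation}
At $\theta^*$ the right side is nonnegative, so $s(v^*)\ge\alpha$. Hence $\theta^*$ solves \eqref{fix} and $\bar v^*=1$.

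For independent variables $v=e^u>0$ and $k>0$, define
\[
\cF_\tau(u,k)=\frac1n\sum_j\Big(\tau\Lambda\big(t_j,s_j(v)k_j^d/v_j^d\big)+\delta d\log(\bar vk_j/v_j)-dk_j\Big).
\]
By Lemma \ref{lem:U}, each of the three terms is convex in $u$ and concave in $k$. Adding a constant to $u$ changes nothing. With $\hat\kappa_j=\kappa(t_j,s_j(v)k_j^d/v_j^d)$,
\begin{equation}\label{grad}
\frac nd\frac{\partial\cF_\tau}{\partial k_j}=\frac{\delta+\tau\hat\kappa_j}{k_j}-1,\qquad
\frac nd\frac{\partial\cF_\tau}{\partial u_j}=v_j\Big(\frac\delta{\bar v}+\tau S_j\big(\hat\kappa/s(v),v\big)\Big)-\delta-\tau\hat\kappa_j.
\end{equation}
Thus $(u^*,k^*)=(\log v^*,\beta^*v^*)$ is a critical point, and hence a saddle point. The map $(\nabla_u,-\nabla_k)$ of a convex-concave function is monotone. Keeping only the contribution of the middle term, we get, for $\bar v=1$,
\begin{equation}\label{monot}
\nabla_u\cF_\tau\cdot(u-u^*)-\nabla_k\cF_\tau\cdot(k-k^*)\ge\frac{\delta d}n\sum_j\Big((v_j-v_j^*)(u_j-u_j^*)+\frac{(k_j-k_j^*)^2}{k_jk_j^*}\Big).
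\end{equation}
So the normalized saddle point is unique. By compactness it is continuous in $\tau$.

Put $G(\tau)=\cF_\tau(u^*,k^*)$. If $(u',k')$ is the saddle point for $\tau'$, then
\[
(\cF_{\tau'}-\cF_\tau)(u',k^*)\le G(\tau')-G(\tau)\le(\cF_{\tau'}-\cF_\tau)(u^*,k').
\]
Therefore $G'(\tau)=\partial_\tau\cF_\tau(u^*,k^*)=Y(\theta^*)$, and the box gives the bound on $G'$. For $\tau=0$ we have $v^*=k^*=1$ and $G=-d$.

Write $U_j=U(t_j,s_j(v)/v_j^d)$. As $s_j(v)\ge\alpha\bar v^d$, Lemma \ref{lem:U} gives $d\log(\bar v/v_j)\le U_j+C$. Also $\sum_j\log(\bar v/v_j)\ge0$. These two facts and the choice $v=1$ show that $|\cW|\le C$. For every $u$,
\[
G(\tau)\le\sup_k\cF_\tau(u,k)\le\frac1n\sum_j\big(\tau U_j+\delta d\log(\bar v/v_j)\big)\le\frac1n\sum_jU_j+C\delta.
\]
In the other direction, take $u=u^*$ and let $k_j$ be $\delta$ plus the maximizer defining $U_j$. Then
\[
G(\tau)\ge\cF_\tau(u^*,k)\ge\tau(\cW-d\delta)+\delta d(\log\delta-2).
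\]
This proves (i).

In (ii), call a quantity small if it tends to zero with $\eps$, uniformly in $n$ and $\theta$. Take $v$ from \eqref{kv} and $k=\beta v\in[\delta,1]^n$. Then $v\le1/\delta$ and $\|\log v\|_2\le C$. Identity \eqref{euler} holds with a small error, so $\bar v-1$ is small and $s(v)\ge\alpha/2$. By Lemmas \ref{lem:U}(i) and \ref{lem:T}(i), the vectors in \eqref{grad} are small in $\|\cdot\|_2$. Apply \eqref{monot} to $v/\bar v$. Since $v^*$ is bounded below, $\|\log v-\log v^*\|_1$ and $\|k-k^*\|_1$ are small. So are $\|\log\beta-\log\beta^*\|_1$ and $\|v-v^*\|_{2d}$, and hence also $\|r-r^*\|_2$. Thus $Y(\theta)-Y(\theta^*)$ is small.
\end{proof}

The next lemma bounds an expected Jacobian without any assumption on its zero pattern. The row-by-row induction is in the spirit of Gurvits's proof of the van der Waerden bound \cite{Gv}, although the inequality goes the other way. We write $\|\cdot\|_F$ for the Frobenius norm.

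\begin{lemma}\label{lem:det}
Let $w_1,\ldots,w_p$ be independent random vectors in $\C^{p+q}$ with $\E w_iw_i^*=B_i$, and let $\delta>0$. Then
\[
\delta^q\,\E|w_1\wedge\cdots\wedge w_p|^2\le\det\Big(\delta\,\mathrm{Id}+\sum_iB_i\Big)\exp\Big(-p+\sum_i\frac{\|B_i\|_F^2}{2\delta^2}\Big).
\]
\end{lemma}

\begin{proof}
For $p=0$ there is equality. For $p\ge1$, put $B=\delta\,\mathrm{Id}+\sum_{i\ge2}B_i$. Condition on $w_1$ and apply induction to the projections of $w_2,\ldots,w_p$ on $w_1^\perp$. Compression does not increase Frobenius norms, and the compression $B'$ of $B$ to $w_1^\perp$ satisfies
\[
|w_1|^2\det B'=(w_1^*B^{-1}w_1)\det B.
\]
The mean of the right side is $\tr X\det B$, where $X=B^{-1/2}B_1B^{-1/2}$. Finally,
\[
\tr X\le e^{\tr X-1}\le\det(\mathrm{Id}+X)\,e^{-1+\|X\|_F^2/2},\qquad\|X\|_F\le\|B_1\|_F/\delta.\qedhere
\]
\end{proof}

Now fix $0<\tau<1$. For $J\subsetneq N$, let $\nu_J$ be the law of a common zero of the Gaussian rows $f_i$, $i\in J$, and $n-1-|J|$ reference rows. Let $\rho_J$ be the density of $y$ under $\nu_J$, with respect to $dy_1\cdots dy_{n-1}$ on the simplex $\bar y=1$.

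We compare $\rho_J$ with a product density $\pi_\theta$ on the triples $(J,L,y)$, where $L\subseteq J\subseteq N$ and $y\in[0,\infty)^n$. The $j$th factor of $\pi_\theta$ is
\[
\begin{cases}
\delta\beta_je^{-\beta_jy_j},&j\notin J,\\
\tau\beta_je^{-\beta_jy_j-t_jy_j^d/r_j},&j\in L,\\
\tau\,(d\,t_jy_j^{d-1}/r_j)\,e^{-\beta_jy_j-t_jy_j^d/r_j},&j\in J\setminus L.
\end{cases}
\]
This is a probability density. Under it, $\PP(j\in L)=\tau\kappa_j$, $\E y_j=v_j$ and $\PP(y_j>s)\le e^{-\delta s}$.

\begin{lemma}\label{lem:KR}
Fix $M$. Uniformly over the pairs $(J,y)$ with
\begin{equation}\label{good}
\big||J|-\tau n\big|\le n^{2/3},\qquad\bar y=1,\qquad\|y\|_{4d}\le M,
\end{equation}
we have
\[
\tau^{|J|}\delta^{n-|J|}\rho_J(y)\le e^{o(n)}\sum_{L\subseteq J}\pi_{\theta(L,y)}(J,L,y),\qquad
\theta(L,y)=\big(s(y),\ \delta+S(1_L/s(y),y)\big).
\]
\end{lemma}

\begin{proof}
Put $q=n-|J|$ and $s_i=s_i(y)$. We may replace the $q-1$ reference rows by their linear forms. The system then has $d^{|J|}$ simple zeros almost surely, and we apply the Kac--Rice formula \cite{AW}. The volume on projective space induced by the sphere $|x|^2=n$ projects to $\pi^{n-1}dy_1\cdots dy_{n-1}$. At a zero, all gradients annihilate $x$, so the real Jacobian is the squared norm of their exterior product. Integrating out the linear forms gives
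\begin{equation}\label{KR}
\rho_J(y)=\frac{(q-1)!}{n^{q-1}}\prod_{i\in J}\frac{e^{-t_iy_i^d/s_i}}{d\,s_i}\;
\E\Big[\big|\textstyle\bigwedge_{i\in J}\nabla f_i(x)\big|^2\ \Big|\ f_i(x)=0,\ i\in J\Big].
\end{equation}
By rotation invariance, the right side does not depend on the phases of $x$.

The covariance of $\nabla f_i(x)$ is $C_i=\sum_Ib_{iI}(\nabla x_I)(\nabla x_I)^*$. After conditioning, the gradients are still independent. The $i$th one has covariance at most $C_i$ and mean $d\sqrt{t_i}\,x_i^{d-1}e_i+w_i$, where $|w_i|^2\le t_iy_i^d\|C_i\|_F/s_i$ by Gaussian regression. With $\eps=\eta^{1/4}$, its second moment matrix is therefore at most
\[
(1+\eps)\,d\,s_i\,(h_ie_ie_i^*+B_i),\qquad h_i=\frac{d\,t_iy_i^{d-1}}{s_i},\quad B_i=\frac{C_i+\eps^{-1}w_iw_i^*}{d\,s_i}.
\]

The vectors $\nabla x_I$ and $\nabla x_{I'}$ are orthogonal unless $I$ and $I'$ share an index. Hence $\|C_i\|_F^2\le d^2\eta\sum_Ib_{iI}|\nabla x_I|^4$. By \eqref{good}, $\sum_{i,I}b_{iI}\max(1,y_i,y_{i_2},\ldots,y_{i_m})^{4d}\le Cn$. It follows that $\sum_i(1+y_i^d)^2\|C_i\|_F^2\le C\eta n$. Moreover, $(C_i)_{jj}-\partial_js_i$ involves only entries of $b$ with a repeated index, and these have sum $O(\eta n)$. The Cauchy--Schwarz inequality now gives
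\begin{equation}\label{small}
\sum_i\|B_i\|_F^2=o(n),\qquad\sum_{i,j}\Big|(B_i)_{jj}-\frac{\partial_js_i}{d\,s_i}\Big|=o(n).
\end{equation}

The expectation in \eqref{KR} is linear and monotone in each second moment matrix. Expand it by choosing $B_i$ for $i\in L$ and $h_ie_ie_i^*$ for $i\in J\setminus L$. The latter choices project the other vectors on the coordinates outside $J\setminus L$. Let $\beta=\delta+S(1_L/s(y),y)$. By Lemma \ref{lem:det}, Hadamard's inequality and \eqref{small}, the term indexed by $L$ is at most
\[
\prod_{i\in J}(d\,s_i)\cdot\delta^{-q}e^{-|L|+o(n)}\prod_{i\in J\setminus L}h_i\prod_{j\notin J\setminus L}\beta_j.
\]
Stirling's formula gives $(q-1)!/n^{q-1}=\delta^qe^{-\delta n+o(n)}$, and Euler's identity gives $\delta n+|L|=\sum_j\beta_jy_j$. Substituting in \eqref{KR} proves the lemma.
\end{proof}

The parameter $\theta(L,y)$ depends on the point at which the density is evaluated. However, up to a small error it takes only $e^{o(n)}$ values. We use this in the manner of the mean-field method of Chatterjee and Dembo \cite{CD}.

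\begin{theorem}\label{thm:core}
Let $b$ be spread, with all entries at least $\alpha n^{-d}$, and let $t\in[0,K]^n$. Then $F^G(t,b)-\cW(t,b)\to0$.
\end{theorem}

\begin{proof}
Let $J$ contain each index independently with probability $\tau$. Use the Gaussian row $f_i$ for $i\in J$ and a reference row for $i\notin J$, and let $P(\tau)=\frac1n\E\cL$. Then $P(1)=F^G(t,b)$, and $P(0)=-d+o(1)$ by \eqref{ref}. The measure in \eqref{poisson} is the same measure $\nu_J$ for every $i\notin J$. Hence
\[
P'(\tau)=\frac{\E Z}\delta,\qquad Z=\frac1n\sum_{i\notin J}\big(\Phi(t_iy_i^d,s_i(y))+d\gamma\big),
\]
where $y$ has law $\nu_J$ given $J$, and $Z=0$ if $J=N$. By \eqref{crude} and Jensen's inequality,
\begin{equation}\label{Pp}
|P'(\tau)|\le C(m,K,\alpha)\log(2/\delta).
\end{equation}

Fix $\tau\in(0,1)$. We claim that $Z-\delta G'(\tau)\to0$ in probability. By Lemma \ref{lem:deloc}, \eqref{good} fails with probability at most $o(1)+CM^{-4d}$. So we fix $M$ and consider only pairs satisfying \eqref{good}. For these, $\theta(L,y)$ is bounded in $\|\cdot\|_2$ by Lemma \ref{lem:T}(i). Below, $\theta=(r,\beta)$ ranges over this set of parameters.

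Call a triple $(J,L,y)$ \emph{$\eps$-typical for $\theta$} if the three quantities
\begin{gather*}
\|s(y)-s(v)\|_2,\qquad\|S(1_L/r,y)-\tau S(\kappa/r,v)\|_2,\\
\Big|\frac1n\sum_{i\notin J}\big(\Phi(t_iy_i^d,r_i)+d\gamma\big)-\delta Y(\theta)\Big|
\end{gather*}
are at most $\eps$. There is $c>0$, independent of $\theta$, such that for large $n$,
\begin{equation}\label{atyp}
\pi_\theta\{\|y\|_{4d}\le2M,\ (J,L,y)\text{ is not $\eps/2$-typical for }\theta\}\le e^{-cn}.
\end{equation}
For the first two quantities this is Lemma \ref{lem:T}(iii). The third is the deviation of an average of independent variables from its mean. Write $\Phi(t_iy_i^d,r_i)=\log r_i+\Phi(t_iy_i^d/r_i,1)$. Hoeffding's inequality applies to the first part, since $\sum\log^2r_i\le Cn$. Bernstein's inequality applies to the second, which is $O(1+y_i)$.

Fix $\eps_0>0$. Suppose that $\|\theta(L,y)-\theta\|_2\le\eps$ and that $(J,L,y)$ is $\eps$-typical for $\theta$. Then $|Z-\delta Y(\theta)|\le C\eps$. By Lemma \ref{lem:T}(i), $\theta$ solves \eqref{fix} up to $C\eps^{1/d}$. By Lemma \ref{lem:G}(ii), we can therefore fix $\eps$ so that these conditions force $|Z-\delta G'(\tau)|\le\eps_0$.

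For $\eps'\le\eps$, Lemma \ref{lem:T}(ii) provides an $\eps'$-net of $e^{o(n)}$ points in the set of parameters. The logarithm of the $j$th factor of $\pi_\theta$ is Lipschitz in $(r_j,\beta_j)$, with constant $C(1+y_j^d)$. So replacing $\theta(L,y)$ by the nearest net point $\theta$ changes the density by a factor at most $e^{C\eps'n}$.

To pass from the simplex to $[0,\infty)^n$, replace $y$ by $\lambda y$ with $1\le\lambda\le1+1/n$. This lowers $\pi_\theta$ by at most a bounded factor and changes the three quantities by $O(1/n)$. The volume element is $n\lambda^{n-1}\,d\lambda\,dy_1\cdots dy_{n-1}$. Lemma \ref{lem:KR} and \eqref{atyp} thus give
\[
\PP\big(\eqref{good}\text{ holds and }|Z-\delta G'(\tau)|>\eps_0\big)\le e^{o(n)+C\eps'n-cn}.
\]
Since $c$ and $C$ do not depend on $\eps'$, the claim follows on taking $\eps'$ small.

We always have $|Z|\le C\log n$, and the condition on $J$ in \eqref{good} fails with probability $O(n^{-1/3})$. When it holds, Lemma \ref{lem:deloc} bounds $\E(Z^2\mid J)$. So $Z$ is uniformly integrable, and $P'(\tau)-G'(\tau)\to0$. By dominated convergence, $P(\tau)-G(\tau)\to0$ for every $\tau<1$. Finally, \eqref{Pp} and Lemma \ref{lem:G}(i) give $\limsup_n|P(1)-\cW(t,b)|\le C\delta\log(2/\delta)$. Let $\delta\to0$.
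\end{proof}

\section{Eigenvalues of a typical equimodular tensor}

We now return to $\Omega(\A)$. In this section $b_{iI}=|a_{iI}|^2$ off the diagonal, $b_{i\cdots i}=0$, $t_i=|z-a_i|^2$, and
\[
u_n(z)=\frac1D\,\E\log|\det(z\I-\Q)|=\frac12F(t,b),\qquad u_n^0(z)=\frac1n\sum_i\log|z-a_i|.
\]
The first theorem needs no lower bound on the entries and no irreducibility. Its second part corresponds to Qi's count of the eigenvalues in an isolated group of discs \cite{Qi}.

\begin{theorem}\label{thm:incl}
Let $\A\in\C^{[m,n]}$ be a spread sequence, let $\Q$ be uniform on $\Omega(\A)$, and let $\eps>0$. Then
\[
\E\,\mu[\Q]\{z:\dist(z,\Gamma^E(\A))>\eps\}\longrightarrow0.
\]
Moreover, if a subset $\Gamma'$ of $\Gamma^E(\A)$ has distance at least $2\eps$ from the rest of $\Gamma^E(\A)$, then
\[
\E\,\mu[\Q]\{z:\dist(z,\Gamma')\le\eps\}=\frac1n\#\{i:a_i\in\Gamma'\}+o(1).
\]
\end{theorem}

\begin{proof}
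The sets $\Gamma^E(\A)$ lie in a fixed disc. Let $z=z_n$ be any bounded sequence with $\dist(z,\Gamma^E(\A))\ge\eps/3$. We show that
\begin{equation}\label{outside}
u_n(z)-u_n^0(z)\to0.
\end{equation}
The difference is nonnegative by Lemma \ref{lem:mono}, so we need an upper bound. We have $\eps^2/9\le t_i\le C$. Since $z\notin\Gamma^E(\A)$, some scaling $\tilde b$ of $b$ has row sums at most $t_i/c_m^2$.

The array $\tilde b$ need not be spread, so we interpolate. For $0<\lambda<1$, the entrywise product $b'=b^\lambda\tilde b^{1-\lambda}$ is another scaling of $b$. Write $b(\Sigma)$ for the sum of $b$ over a set $\Sigma$ of entries. By H\"older's inequality,
\begin{equation}\label{holder}
b'(\Sigma)\le b(\Sigma)^\lambda\,\tilde b(\Sigma)^{1-\lambda}.
\end{equation}
In particular, the entries of $b'$ are $O(\eta^\lambda)$, and its row sums are at most $K^\lambda(t_i/c_m^2)^{1-\lambda}$.

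Call a slice $\Sigma$, obtained by fixing one index in some position, \emph{heavy} if $\tilde b(\Sigma)>M$. Let $b''$ be $b'$ with all heavy slices set to zero. By \eqref{holder}, the deleted entries have sum at most
\[
K^\lambda M^{-\lambda}\sum_\Sigma\tilde b(\Sigma)\le CM^{-\lambda}n,
\]
and $b''$ is spread, with constants $K^\lambda M^{1-\lambda}$ and $\eta^\lambda M^{1-\lambda}$.

Fix $\lambda,\alpha,\eps_1>0$, and then take $M$ large. Adding $\alpha n^{-d}$ to every entry and using Lemma \ref{lem:mono}, Proposition \ref{prop:comp} and Theorem \ref{thm:core}, we get for large $n$
\begin{align*}
F(t,b)=F(t,b')&\le F(t,b'+\alpha n^{-d})\le F^G(t,b''+\alpha n^{-d})+\eps_1\\
&\le\frac1n\sum_iU\big(t_i,\ K^\lambda(t_i/c_m^2)^{1-\lambda}+\alpha\big)+2\eps_1.
\end{align*}
In the last step we took $y=1$ in the definition of $\cW$. Now $U(t_i,t_i/c_m^2)=\log t_i$, and $U$ is uniformly continuous on compact subsets of $(0,\infty)^2$. Letting $\lambda,\alpha,\eps_1\to0$ proves \eqref{outside}. Since the sequence $z_n$ was arbitrary, the convergence is uniform for bounded $z$ with $\dist(z,\Gamma^E(\A))\ge\eps/3$.

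Choose a smooth $\chi:\C\to[0,1]$ that equals $1$ within distance $\eps/3$ of $\Gamma'$, vanishes beyond distance $\eps$, and satisfies $|\Delta\chi|\le C\eps^{-2}$. By \eqref{outside},
\[
\E\int\chi\,d\mu[\Q]-\frac1n\sum_i\chi(a_i)=\frac1{2\pi}\int(u_n-u_n^0)\,\Delta\chi\longrightarrow0.
\]
The choice $\Gamma'=\Gamma^E(\A)$ gives the first assertion. The second follows from this limit and the first assertion with $\eps/3$ in place of $\eps$.
\end{proof}

With a lower bound on the entries, we obtain the distribution inside the set as well.

\begin{theorem}\label{thm:law}
Let $\A\in\C^{[m,n]}$ be a spread sequence with $|a_{iI}|^2\ge\alpha n^{-d}$ for all off-diagonal entries, where $\alpha>0$ is fixed. Let $\Q$ be uniform on $\Omega(\A)$. Then, for every bounded continuous $\varphi$,
\[
\int\varphi\,d\mu[\Q]-\int\varphi\,d\mu^E_\A\longrightarrow0\quad\text{in probability},
\]
where $\mu^E_\A=\frac1{2\pi}\Delta W_\A$ has support $\Gamma^E(\A)$.
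\end{theorem}

\begin{proof}
The support was found in Theorem \ref{thm:supp}, and $\cW(t,b)=2W_\A(z)$ by Lemma \ref{lem:U}(iii). Fix a disc $B$ containing the $1$-neighbourhoods of all the sets $\Gamma^E(\A)$.

Let $z\in B$ satisfy $\min_i|z-a_i|\ge n^{-2/3}$. Let $b^+$ be $b$ with its diagonal entries raised to $\alpha n^{-d}$, and put $\sqrt{t_i'}=\sqrt{t_i}-\sqrt{\alpha n^{-d}}$. This is positive for large $n$, since $d\ge2$. Lemma \ref{lem:mono} gives
\[
F(t',b^+)\le F(t,b)\le F(t,b^+),
\]
where for the first inequality we condition on the diagonal phases. By Proposition \ref{prop:comp} and Theorem \ref{thm:core}, both ends equal $\cW(t,b^+)+o(1)$. Since $0\le\partial_rU(t,r)\le1/t$, we also have $0\le\cW(t,b^+)-\cW(t,b)\le\alpha n^{4/3-d}$. Thus $u_n-W_\A\to0$ uniformly over such $z$.

The rest of $B$ has area at most $\pi n^{-1/3}$. There $u_n$ and $W_\A$ are at least $u_n^0$, and they are bounded above by the maximum principle. The functions $u_n^0$ are bounded in $L^2(B)$. Hence $\int_B|u_n-W_\A|\to0$.

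For $z\ne a_1,\ldots,a_n$, the rows of $z\I-\Q$ are nondegenerate. By \eqref{poisson} and Lemma \ref{lem:log}, the variance of $\cL$ given all rows but one is bounded by an absolute constant. The Efron--Stein inequality \cite{BLM} then shows that $\frac1D\log|\det(z\I-\Q)|$ has variance $O(1/n)$. Consequently,
\[
\E\int_B\Big|\frac1D\log|\det(z\I-\Q)|-W_\A(z)\Big|\longrightarrow0.
\]
Integrating against $\Delta\varphi/2\pi$ proves the theorem for smooth $\varphi$ of compact support. The general case follows, because the probability measures $\mu^E_\A$ are supported in a fixed disc.
\end{proof}

\begin{remark}
(i) The condition on two fixed indices cannot be dropped. Let $a_{i,i+1,\ldots,i+1}=1$, with indices modulo $n$, and let all other entries vanish. Every eigenvalue of every $\Q\in\Omega(\A)$ has modulus $1$, whereas $\Gamma^E(\A)$ is the disc of radius $c_m<1$.

(ii) Theorem \ref{thm:incl} cannot be extended to all eigenvalues. Replacing $\A$ by a direct sum of copies of itself changes neither $K$, $\eta$ nor $\Gamma^E(\A)$. By Theorem \ref{thm:LL} and the continuity of roots, each block has a positive probability of having an eigenvalue close to a given point of $\partial\Gamma^R(\A)$. With enough copies, some block does so with high probability.
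\end{remark}

\begin{example}\label{ex:flat}
Let all off-diagonal moduli equal $n^{-d/2}$, and let the diagonal be bounded. Then $s_i(y)=\bar y^d-(y_i/n)^d$. Solving the inequalities $c_m^2s_i(y)<t_iy_i^d$ for $y$ gives
\[
\Gamma^E(\A)=\Big\{z:\frac{H(0)}n\sum_i\big(|z-a_i|^2+c_m^2n^{-d}\big)^{-1/d}\ge1\Big\}.
\]
For $m=3$, with half of the diagonal entries equal to $a>0$ and half to $-a$, the limiting inequality is
\[
\frac1{|z-a|}+\frac1{|z+a|}\ge\frac4{\sqrt\pi}.
\]
If the diagonal is zero, symmetry and convexity show that $x=(1,\ldots,1)$ is optimal in $W_\A$. Theorem \ref{thm:law} then gives $\mu[\Q]\to\varrho_m$. This measure charges every annulus $c<|z|\le c_m$, so Theorem \ref{thm:incl} fails with any smaller constant in place of $c_m$. In this case $\Gamma^R(\A)$ is a disc of radius $(1+o(1))n^{d/2}$.
\end{example}

\begin{example}
Let $\A$ be the adjacency tensor, with nonzero entries $1/d!$, of an $r$-regular $m$-uniform hypergraph. Suppose that $r\to\infty$, however slowly, and that any two vertices lie in $o(r)$ common edges. Then $\A/\sqrt r$ is spread. The set $\Gamma^R(\A)$ is the disc of radius $r$. By Theorem \ref{thm:incl}, all but a vanishing expected proportion of the eigenvalues of $\Q$ have modulus at most $(c_m+\eps)\sqrt{r/d!}$.
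\end{example}

\section{Conclusions}

The set $\Gamma^R(\A)$ describes the extreme members of the equimodular set. For spread tensors of fixed order $m\ge3$ and large dimension, the subset $\Gamma^E(\A)$ describes the typical ones: almost all of their eigenvalues lie near it, and its constant $c_m$ is optimal. If also $|a_{iI}|^2\ge\alpha n^{-d}$ off the diagonal, the same optimization over diagonal scalings gives the whole eigenvalue distribution, through the potential $W_\A$.

Two questions remain. We do not know for which sparse patterns the conclusion of Theorem \ref{thm:law} holds without the lower bound on the entries. Also, our proofs use the independence of the rows, and it would be of interest to treat the symmetric members of $\Omega(\A)$ for an arbitrary spread pattern and diagonal.

\begin{thebibliography}{99}

\bibitem{AEK} J. Alt, L. Erd\H{o}s and T. Kr\"uger, Local inhomogeneous circular law, \emph{Ann. Appl. Probab.}, 28 (2018), 148--203.

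\bibitem{AK} J. Alt and T. Kr\"uger, Spectrum occupies pseudospectrum for random matrices with diagonal deformation and variance profile, arXiv:2404.17573.

\bibitem{AW} J.-M. Aza\"{\i}s and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{BGS} J.-B. Bost, H. Gillet and C. Soul\'e, Heights of projective varieties and positive Green forms, \emph{J. Amer. Math. Soc.}, 7 (1994), 903--1027.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BB} P. Breiding and P. B\"urgisser, Distribution of the eigenvalues of a random system of homogeneous polynomials, arXiv:1507.02539.

\bibitem{CD} S. Chatterjee and A. Dembo, Nonlinear large deviations, \emph{Adv. Math.}, 299 (2016), 396--450.

\bibitem{Ch} E. M. Chirka, \emph{Complex Analytic Sets}, Kluwer, 1989.

\bibitem{CHNR} N. Cook, W. Hachem, J. Najim and D. Renfrew, Non-Hermitian random matrices with a variance profile (I): deterministic equivalents and limiting ESDs, \emph{Electron. J. Probab.}, 23 (2018), no. 110.

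\bibitem{Co} J. Cooper, Adjacency spectra of random and complete hypergraphs, arXiv:1507.07118.

\bibitem{GKZ} I. M. Gelfand, M. M. Kapranov and A. V. Zelevinsky, \emph{Discriminants, Resultants, and Multidimensional Determinants}, Birkh\"auser, 1994.

\bibitem{Gu} R. Gurau, On the generalization of the Wigner semicircle law to real symmetric tensors, arXiv:2004.02660.

\bibitem{Gv} L. Gurvits, Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, \emph{Electron. J. Combin.}, 15 (2008), R66.

\bibitem{HHLQ} S. Hu, Z.-H. Huang, C. Ling and L. Qi, On determinants and eigenvalue theory of tensors, \emph{J. Symbolic Comput.}, 50 (2013), 508--531.

\bibitem{LV} B. W. Levinger and R. S. Varga, Minimal Gerschgorin sets II, \emph{Pacific J. Math.}, 17 (1966), 199--210.

\bibitem{LL} C. Li and Y. Li, Minimal Ger\v{s}gorin tensor eigenvalue inclusion set and its numerical approximation, arXiv:1506.01471.

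\bibitem{Qi} L. Qi, Eigenvalues of a real supersymmetric tensor, \emph{J. Symbolic Comput.}, 40 (2005), 1302--1324.

\bibitem{TV} T. Tao and V. Vu, Random matrices: universality of ESDs and the circular law, with an appendix by M. Krishnapur, \emph{Ann. Probab.}, 38 (2010), 2023--2065.

\bibitem{Va} R. S. Varga, Minimal Gerschgorin sets, \emph{Pacific J. Math.}, 15 (1965), 719--729.

\end{thebibliography}

\end{document}
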